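# A Paradox Guaranteed: For Two Equiprobable Homoscedastic Normal Classes, Any Symmetric Score-Based Withholding of Labels That Spares the Clearest Tenth Asymptotically Beats Complete Classification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ahfock and McLachlan found that a partially classified sample can yield a better classifier than a completely classified one. Their result needs a correctly specified logistic model for the missing labels, and it holds for some values of its parameters but not for others. We give a simple condition under which the gain is guaranteed and no parametric model for the missingness is needed.

Take two equiprobable normal classes with a common covariance matrix, in any fixed dimension. Let the probability of a missing label be an arbitrary unknown function of the posterior probability of the true class. Suppose that a positive proportion of labels is missing, but none at discriminant scores beyond the outer decile of either class. Then one explicit rule has, in all large samples, a smaller expected error rate than the maximum likelihood rule formed from the completely classified sample.

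The exact threshold is $9.72\ldots\%$ in place of $10\%$. Below it, for some separation and some class-dependent mechanism, no rule matches complete classification in the local asymptotic minimax sense. If labels are missing only between the class means, each missing label is asymptotically worth at least $2.5$ additional classified cases. For unequal priors or asymmetric mechanisms, a variant of the rule gains in all sufficiently large fixed dimensions.

## 1 Introduction

We study the estimation of an allocation rule when every feature vector in the training sample is recorded but some class labels are not. If the labels are missing completely at random, efficiency is lost. The loss was quantified for normal classes by Ganesalingam and McLachlan (1978) and O'Neill (1978).

Experts, however, tend to leave the difficult cases unlabelled, so the blanks help to locate the decision boundary. Ahfock and McLachlan (2020) modelled the probability of a missing label as a logistic function of the squared discriminant. They decomposed the information about the discriminant coefficients as

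$$I_{\rm PC}^{(\rm full)}=I_{\rm CC}-\gamma I_{\rm CC}^{(\rm clr)}+I_{\rm PC}^{(\rm miss)},\tag{1}$$

where $\gamma$ is the expected proportion of missing labels. The second term on the right is lost with the labels, and the third is gained from the pattern of blanks. Numerical evaluation showed that the gain can exceed the loss, which is their apparent paradox.

The analysis has since been extended to unequal covariance matrices (Lyu, 2024), misspecified working likelihoods (Wang, Wu and McLachlan, 2026), several classes (Setoudehtazangi and McLachlan, 2026) and factor models (Wu, Wang and McLachlan, 2026). Sportisse et al. (2023) estimate class-dependent missingness in order to correct for it.

The efficiency comparisons in this line of work fit a parametric mechanism and evaluate the balance in (1) case by case. Wang et al. (2026) conclude that a favourable balance depends on the regime. Setoudehtazangi and McLachlan (2026) show that a weakly informative mechanism can do harm. Wu, Wang and McLachlan (2025) call for general information bounds and for methods that learn the mechanism. Two questions therefore remain: which experts are certain to produce the paradox, and can the gain be collected without knowing how the expert behaves?

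We answer both for two equiprobable normal classes with a common covariance matrix. The probability of a missing label may be any measurable function of the discriminant score and the true class, provided it treats the two classes alike. In particular, it need not be smooth, monotone or missing at random.

Call a mechanism $\rho$-anchored if no label is missing at scores beyond the outer $\rho$-quantile of either class. Let $\Delta$ be the Mahalanobis distance between the classes. We construct one rule whose asymptotic relative efficiency (ARE) against complete classification satisfies

$${\rm ARE}\ \ge\ 1+\kappa(\Delta,\rho)\,\gamma\,(1+4/\Delta^2)\tag{2}$$

under every such $\rho$-anchored mechanism. The constant $\kappa$ is the lowest eigenvalue of an explicit differential operator and cannot be improved. Moreover,

$$\kappa(\Delta,\rho)>0\ \text{ for every }\Delta\quad\Longleftrightarrow\quad \rho>\rho^*=0.0972\ldots\tag{3}$$

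Thus an expert who always labels the clearest tenth of each class, together with any other cases with such scores, can only help asymptotically by withholding labels elsewhere in this way. When the information is finite, our rule is locally asymptotically minimax even among rules that know the mechanism. Under the logistic model with missingness concentrated at the boundary, it attains the efficiencies of Ahfock and McLachlan without being told that model.

The underlying information inequality holds for all priors and without symmetry. In that generality we obtain a gain in error rate once the dimension is large enough.

The main tools are classical. The variational form of Fisher information, and its use with a Riccati equation, come from Huber (1964, 1981). Estimating a score function to reach an oracle bound goes back to Stone (1975) and Bickel (1982). We do this by score matching (Cox, 1985; Hyvärinen, 2005) over a growing basis, in the spirit of Newey (1988).

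## 2 Two-Class Normal Discrimination

Let $Z=1$ for class $C_1$ and $Z=-1$ for class $C_2$, with prior probabilities $\pi_1,\pi_2>0$. In $C_i$ the feature vector is $Y\sim N_p(\mu_i,\Sigma)$, where $\mu_1\ne\mu_2$ and $\Sigma$ is positive definite. All of $\theta=(\pi_1,\mu_1,\mu_2,\Sigma)$ is unknown, including $\pi_1$ when its true value is $1/2$. The dimension $p$ is fixed as $n\to\infty$.

Put

$$\nu=\Delta/2,\qquad a=\Delta^{-1}\log(\pi_1/\pi_2),\qquad \bar\mu=(\mu_1+\mu_2)/2.$$

The log posterior odds are $d(y)=\Delta\,t(y)$, where

$$t(y)=a+\Delta^{-1}(\mu_1-\mu_2)^T\Sigma^{-1}(y-\bar\mu)$$

is the standardized discriminant score. The Bayes' rule allocates $y$ to $C_1$ when $t(y)>0$.

An affine change of coordinates gives the canonical form $Y=(T,W)$. Here $T=t(Y)$, and $W\sim N_{p-1}(0,I)$ is independent of $(T,Z)$. The joint density of $(T,Z)$ is

$$f_z(t)={\rm pr}(Z=z)\,\phi(t-a-z\nu)=f_1(0)\exp\{-t^2/2+(a+z\nu)t\},\tag{4}$$

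and $\sigma^2={\rm var}(T)=1+\pi_1\pi_2\Delta^2$.

Write $\bar w=(1,w^T)^T$. The rule that allocates to $C_1$ when $t>u^T\bar w$ exceeds the optimal error rate by

$$E\int_0^{u^T\bar W}\{f_1(t)-f_{-1}(t)\}\,dt=A|u|^2+O(|u|^3),\qquad A=\nu f_1(0).\tag{5}$$

For a rule $\hat R$ trained on $n$ independent cases, let $\mathcal E_n(\hat R)$ be its expected error rate minus the optimal rate. Let $\hat R_{\rm CC}$ be the maximum likelihood plug-in rule formed from the completely classified sample. By Efron (1975),

$$n\,\mathcal E_n(\hat R_{\rm CC})\to A\Big\{v_{\rm CC}+\frac{p-1}{1-\sigma^{-2}}\Big\}.\tag{6}$$

The constant $v_{\rm CC}>0$ depends only on $(\Delta,\pi_1)$. When $\pi_1=\pi_2$ it equals $(1-\sigma^{-2})^{-1}=1+4/\Delta^2$. The expectations in (6) converge locally uniformly in $\theta$, since the estimate is a smooth function of sample moments and the error rate is bounded.

We define

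$${\rm ARE}(\hat R)=\lim_{n\to\infty}\mathcal E_n(\hat R_{\rm CC})/\mathcal E_n(\hat R).$$

The *local risk* of a sequence of rules at $\theta$ is

$$\lim_{C\to\infty}\ \liminf_{n\to\infty}\ \sup_{|\theta'-\theta|\le C/\sqrt n} n\,\mathcal E_n(\hat R;\theta').$$

## 3 Mechanisms for Missing Class Labels

Let $M=1$ if the label is missing and $M=0$ otherwise. We observe independent copies of $(Y,S)$, where $S=(1-M)Z\in\{-1,0,1\}$. A *mechanism* is any measurable function $q$ with values in $[0,1]$ such that

$${\rm pr}(M=1\mid Y,Z)=q(T,Z).\tag{7}$$

We put $\gamma={\rm pr}(M=1)$. When $\theta$ varies, the mechanism is held fixed as a function of the log odds $d$ and the class $z$.

A mechanism is *symmetric* if $q(t,z)=q(-t,-z)$. Equivalently, it is a function of the posterior probability of the true class. Every function of the posterior entropy is symmetric. So is the mechanism of an expert who hesitates more when the features point to the wrong class, although the labels are then not missing at random.

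For $0<\rho\le 1/2$, put $b=\Phi^{-1}(1-\rho)$ and $c=\nu+b$. A mechanism is *$\rho$-anchored* if

$$q(t,z)=0\quad\text{whenever }|t-a|>c.\tag{8}$$

A proportion $\rho$ of $C_1$ has scores above $a+c$, and the same proportion of $C_2$ has scores below $a-c$. For $\rho=1/10$, condition (8) leaves more than 80% of the population unrestricted. For $\rho=1/2$, it says that labels are missing only at scores between the two class means.

The construction of our rule needs only the weaker tail condition that, for some finite $L$,

$$q(t,z)\le 1/2\quad\text{whenever }|t|\ge L.\tag{9}$$

This also covers the model ${\rm logit}\,q=\xi_0+\xi_1d^2$ with $\xi_1<0$.

## 4 Fisher Information

Let $p_s(t)$ be the joint density of $(T,S)$, so that

$$p_z=f_z\{1-q(\cdot,z)\}\quad(z=\pm1),\qquad p_0=\sum_z f_z\,q(\cdot,z).$$

Define

$$J=\sum_{s=-1}^{1}\int\frac{p_s'(t)^2}{p_s(t)}\,dt,$$

with $J=\infty$ if some $p_s$ has no absolutely continuous version. Under complete classification $J=1$. Section 5 shows that the information about the orientation of the boundary is $J-\sigma^{-2}$. The central question is therefore whether $J>1$.

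Put $U(t)=(|t|-\nu)^2$ and $F(x)=\int_0^x e^{r^2/2}dr$. Define

$$\kappa(\Delta,\rho)=\min\Big\{\int_{-c}^c\{4h'^2+(U-2)h^2\}\,dt:\ h\in H_0^1(-c,c),\ \int h^2=1\Big\}.\tag{10}$$

**Theorem 1 (Main Result).** *In the model of Sections 2 and 3, the following hold for all prior probabilities and all $\Delta>0$.*

*(i) Every $\rho$-anchored mechanism satisfies*

$$J\ge 1+\kappa(\Delta,\rho)\,\gamma.\tag{11}$$

*The infimum of $(J-1)/\gamma$ over smooth $\rho$-anchored mechanisms with $\gamma>0$ equals $\kappa(\Delta,\rho)$. If $\pi_1=\pi_2$, the infimum over the symmetric ones is the same.*

*(ii) The constant $\kappa(\Delta,\rho)$ has the same sign as $\rho-\rho(\Delta)$, where $\rho(\Delta)=\Phi\{-b(\Delta)\}$ and*

$$F\{b(\Delta)\}=\frac{2e^{\nu^2/2}}{\nu}-F(\nu).\tag{12}$$

*The maximum of $\rho(\Delta)$ is $\rho^*=0.0972\ldots<1/10$, attained at $\Delta=2\sqrt2$.*

*(iii) $\kappa(\Delta,1/2)\ge 5/2$.*

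**Remark 1.** Suppose that $q=q(t)$ is smooth with values in $(0,1)$, and let $\tau_1,\tau_2$ be the posterior class probabilities. Splitting the score of $(T,S)$ into its marginal and conditional parts gives

$$J=1-\Delta^2E(q\tau_1\tau_2)+E\Big\{\frac{q'^2}{q(1-q)}\Big\}.$$

This is the scalar form of (1). For the logistic model with equal priors it reads $J=1+\Delta^2(b_0-\gamma d_0)$, in the notation of Ahfock and McLachlan's Theorem 2.

For a function $\psi(t,s)$, a prime will denote differentiation in $t$. Put

$$Q(\psi)=E\{2\psi'(T,S)-\psi(T,S)^2\}.$$

Let $\mathcal H$ be the Sobolev space of those $\psi$ for which each $\psi(\cdot,s)$ and its weak derivative are square integrable under $N(0,2)$.

**Lemma 1.** *The functional $Q$ is continuous on $\mathcal H$, uniformly over mechanisms, and $J=\sup_{\mathcal H}Q$. The supremum is unchanged if it is restricted to polynomials in $(t,s)$.*

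**Proof.** Every $p_s$ is bounded by a multiple of the $N(0,2)$ density, with the multiple depending only on $\theta$. This gives the continuity.

Huber (1981, Section 4.4) shows that, for a density $f$ on the line,

$$\sup_{\psi\in C_c^1}\frac{(\int\psi' f)^2}{\int\psi^2f}$$

equals $\int f'^2/f$ when $f$ is absolutely continuous, and is infinite otherwise. The ratio is the maximum of $\int(2\psi'-\psi^2)f$ over scalar multiples of $\psi$. Applying this for each $s$ gives $J=\sup_{C_c^1}Q$. Finally, $C_c^1$ is dense in $\mathcal H$, and so are the polynomials, by expansion in Hermite polynomials. ∎

**Proof of Theorem 1.** Translation leaves $J$ unchanged, so we replace $T$ by $T-a$ throughout this proof.

*The inequality in (i).* Fix $\kappa'<\kappa$, and let $h$ be the even solution of

$$-4h''+(U-2)h=\kappa' h,\qquad h(0)=1.$$

It is positive on $[-c,c]$. Otherwise its restriction to the interval between its first two zeros $\pm c'$ would give the value $\kappa'$ in (10).

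Hence $\chi=-2h'/h$ is an odd $C^1$ function on $[-c,c]$, and $2\chi'-\chi^2=-4h''/h$. Extend $\chi$ to an odd $C^1$ function on the line that equals $t-\nu\,{\rm sign}(t)$ for $|t|\ge c+1$. The function

$$\Lambda=2\chi'-\chi^2-2+U$$

is continuous, equals $\kappa'$ on $[-c,c]$, and vanishes for $|t|\ge c+1$.

Now take the test function

$$\psi(t,\pm1)=t\mp\nu,\qquad \psi(t,0)=\chi(t),\tag{13}$$

which does not depend on the mechanism. Since $(T-Z\nu)^2\ge U(T)$, at every sample point

$$
\begin{aligned}
2\psi'(T,S)-\psi(T,S)^2&=2-(T-Z\nu)^2+M\{2\chi'(T)-\chi(T)^2-2+(T-Z\nu)^2\}\\
&\ge 2-(T-Z\nu)^2+M\Lambda(T).
\end{aligned}
$$

We have $E(T-Z\nu)^2=1$, so Lemma 1 gives

$$J\ge Q(\psi)\ge 1+E\{M\Lambda(T)\}.\tag{14}$$

For a $\rho$-anchored mechanism the right side is $1+\kappa'\gamma$. Letting $\kappa'\uparrow\kappa$ proves (11).

*Sharpness in (i).* Take an even $h\in C_c^\infty(-c,c)$ with $\int h^2=1$. Take smooth functions $r_1,r_{-1}\ge0$ with

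$$r_1+r_{-1}=1,\qquad r_{-1}(t)=r_1(-t),\qquad r_1(t)=1\ \text{ for }t\ge\eta>0.$$

For small $\varepsilon>0$,

$$q(t,z)=\varepsilon\,h(t)^2r_z(t)/f_z(t)$$

is a smooth $\rho$-anchored mechanism with $\gamma=\varepsilon$. It is symmetric when $\pi_1=\pi_2$.

Here $p_0=\varepsilon h^2$, which contributes $4\varepsilon\int h'^2$ to $J$. Also $p_z=f_z-\varepsilon h^2r_z$, and $f_z$ is bounded away from zero on the support of $h$. Expanding in $\varepsilon$ and integrating by parts gives

$$\int\frac{p_z'^2}{p_z}={\rm pr}(Z=z)+\varepsilon\int h^2r_z\{(t-z\nu)^2-2\}+O(\varepsilon^2).$$

As $\varepsilon\to0$ and then $\eta\to0$, the ratio $(J-1)/\gamma$ tends to $\int\{4h'^2+(U-2)h^2\}$. The minimizer in (10) is even, so the infimum of this limit over $h$ is $\kappa$.

*Part (ii).* The substitution $h=e^{-x^2/4}V(x)$ turns $-4h''+(x^2-2)h=\kappa'h$ into

$$V''-xV'+\tfrac14\kappa'V=0.\tag{15}$$

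Take $\kappa'=0$ and $x=t-\nu$ for $t\ge0$. The even solution has zero derivative at $t=0$, which means that $V'(-\nu)=-\nu V(-\nu)/2$. Up to a positive factor, therefore,

$$V(x)=1-\tfrac12\nu e^{-\nu^2/2}\{F(x)+F(\nu)\}.$$

This function is decreasing and vanishes at $x=b(\Delta)$. When $b=b(\Delta)$, the even solution is thus positive on $(-c,c)$ and zero at both ends. It is then the first Dirichlet eigenfunction, and $\kappa=0$. The first eigenvalue is strictly decreasing in $c$, which proves the assertion about signs.

The right side of (12) has derivative $e^{\nu^2/2}(1-2/\nu^2)$ in $\nu$. Its minimum is attained at $\nu=\sqrt2$ and equals

$$\sqrt2\Big(e-\int_0^1e^{r^2}dr\Big)=1.77572\ldots$$

The power series for $F$ gives $F(1.29)<1.76$ and $F(1.30)>1.78$, so $\rho^*<\Phi(-1.29)<1/10$. Solving more precisely gives $b(2\sqrt2)=1.2976\ldots$ and $\rho^*=0.0972\ldots$

*Part (iii).* Now $c=\nu$. With $\kappa'=5/2$, equation (15) has the solution $V(x)=\sum_{k\ge0}c_kx^{2k+1}$, where

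$$c_0=1,\qquad c_k=c_{k-1}\frac{2k-13/8}{2k(2k+1)}>0.$$

The function $H=e^{-x^2/4}V$ is positive on $(0,\infty)$ and satisfies $4H''=(x^2-9/2)H$. So $H'$ is smallest where $x^2=9/2$, and there

$$
\begin{aligned}
e^{x^2/4}H'&=\sum_{k\ge0}(2k-5/4)\,c_k\,(9/2)^k\\
&>-1.25+0.210+0.413+0.334+0.189+0.084+0.030>0,
\end{aligned}
$$

since all the omitted terms are positive. Hence $H'>0$ on $(0,\infty)$.

Given $h\in C_c^\infty(-\nu,\nu)$, regard either half of it as a function of $x=\nu-|t|$. This function vanishes near $x=0$, and integration by parts gives

$$\int_0^\nu\{4h'^2+(x^2-\tfrac92)h^2\}\,dx=4\int_0^\nu\Big(h'-\frac{H'}{H}h\Big)^2dx+4\Big[\frac{H'}{H}h^2\Big]_{x=\nu}\ge0.$$

Adding the two halves shows that $\kappa\ge5/2$. ∎

| $\Delta$ | 1 | 2 | $2\sqrt2$ | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $b(\Delta)$ | 1.89 | 1.43 | 1.30 | 1.30 | 1.60 | 2.22 |
| $\rho(\Delta)$ | 0.029 | 0.077 | 0.097 | 0.096 | 0.054 | 0.013 |

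Table 1: The critical anchoring proportion, computed from (12).

**Remark 2.** Anchoring need not be exact. The function $\Lambda$ is bounded, so (14) shows that every mechanism satisfies

$$J\ge1+\kappa'\gamma-C\,{\rm pr}(M=1,\ |T-a|>c)$$

for each $\kappa'<\kappa$, with $C$ depending only on $(\Delta,\rho,\kappa')$.

**Remark 3.** The least favourable mechanisms remove the labels of cases on the wrong side of the boundary. Suppose instead that $\pi_1=\pi_2$ and that $q$ depends on the entropy alone. The proof of (i) then applies with $U$ replaced by

$$E\{(T-Z\nu)^2\mid T=t\}=t^2+\nu^2-2\nu t\tanh(\nu t),$$

and with $r_z$ equal to the posterior probabilities. This gives the sharp constant for entropy-based mechanisms, which is larger than $\kappa$.

## 5 Asymptotic Relative Efficiencies

We now construct a rule that realizes the information $J$ without knowing $q$, $\rho$ or $L$. Let $K=\lceil\log\log n\rceil$, and let $P_n$ denote the sample average.

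*Step 1.* Form a pilot estimate $\tilde\theta$ from the features alone. Measure fit by the Euclidean distance between the model and sample moments of $Y$ up to order four. Take the first point of a fixed dense sequence in the parameter space whose distance is within $1/n$ of the infimum. Let $\tilde t,\tilde a,\tilde\mu,\tilde\Sigma$ be the resulting estimates of $t,a,\bar\mu,\Sigma$, and put $t_j=\tilde t(y_j)$. Order the two fitted components so that $\sum_js_jt_j^{2K+1}\ge0$.

*Step 2.* Form two lists of functions, with $0\le k\le K$ and $0\le l\le2$. Orthogonality refers to the empirical distribution of the pairs $(t_j,s_j)$.

- List 0 contains the functions $e^{-\tilde at}t^ks^l$ with $k+l$ odd. From each, subtract the multiple of $te^{-\tilde at}$ that makes it orthogonal to $t$.
- List 1 contains the functions $t^ks^l$. From each, subtract its least squares projection on $1$ and $t$.

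*Step 3.* Write list $i$ as a vector $g$, and put

$$r=P_ng',\qquad G=P_n(gg^T)+K^{-1}I,\qquad \hat\psi_i=\frac{r^TG^{-1}g}{r^TG^{-1}r}.$$

Thus $\hat\psi_i$ maximizes a ridge-penalized sample version of $Q$, rescaled so that $P_n\hat\psi_i'=1$.

*Step 4.* Allocate $y$ to $C_1$ when

$$\hat t(y)=\tilde t(y)-\frac1n\sum_{j=1}^n\Big\{\hat\psi_0(t_j,s_j)+\hat\psi_1(t_j,s_j)\,(y_j-\tilde\mu)^T\tilde\Sigma^{-1}(y-\tilde\mu)\Big\}\tag{16}$$

is positive. If any denominator vanishes, use $\tilde t$ instead.

We denote this rule by $\hat R_{\rm PC}$. Its use of the labels in list 0 relies on symmetry of the mechanism. For general mechanisms we keep only $l=0$ in list 0, and denote the resulting rule by $\hat R^\circ_{\rm PC}$. Below, $1/\infty=0$. We always have $J>\sigma^{-2}$, as is shown in the proof of Theorem 2.

**Theorem 2.** *Suppose that the mechanism satisfies (9).*

*(i) If $\pi_1=\pi_2$ and the mechanism is symmetric, then*

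$$n\,\mathcal E_n(\hat R_{\rm PC})\to\frac{Ap}{J-\sigma^{-2}},$$

*and the local risk of $\hat R_{\rm PC}$ is at most this limit. Hence, for every $p$,*

$${\rm ARE}(\hat R_{\rm PC})=1+(J-1)(1+4/\Delta^2).\tag{17}$$

*(ii) For arbitrary priors, and without symmetry,*

$$n\,\mathcal E_n(\hat R^\circ_{\rm PC})\to A\Big\{v^\circ+\frac{p-1}{J-\sigma^{-2}}\Big\},$$

*where $v^\circ<\infty$ depends only on $(\Delta,\pi_1)$.*

By Remark 1, (17) reduces under the logistic mechanism to the ARE in Theorem 2 of Ahfock and McLachlan (2020).

**Proof of Theorem 2.** Let $\psi_0,\psi_1$ be the population versions of $\hat\psi_0,\hat\psi_1$. They are obtained from Steps 2 and 3 with $(E,T,a)$ in place of $(P_n,t_j,\tilde a)$. For the population version of list $i$, put

$$I_{i,K}=r^TG^{-1}r=\max_\alpha\{Q(\alpha^Tg)-|\alpha|^2/K\}.\tag{18}$$

The lists are nested in $K$. So $I_{i,K}$ increases to $I_i$, the supremum of $Q$ over the union of their spans.

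Since $E(gg^T)\le G$, we have $E\psi_i^2\le1/I_{i,K}$. Since $E\psi_i'=1$, the maximum of $Q$ over multiples of $\psi_i$ is $1/E\psi_i^2$. Therefore

$$1/I_i\le E\psi_i^2\le 1/I_{i,K}.\tag{19}$$

*Positivity.* For $K\ge4$, the $I_{i,K}$ are bounded away from zero, uniformly over mechanisms and locally uniformly in $\theta$. To see this, it suffices to find in each span a function of $t$ alone with $E\psi'\ne0$, and to use a small multiple of it in (18).

For list 1, the absence of such a function would give $E\psi'(T)=\sigma^{-2}E\{(T-ET)\psi(T)\}$ for all polynomials of degree at most three. The third and fourth cumulants of $T$ would then both vanish, contrary to (22) in the Appendix.

For list 0, (4) shows that $e^{-at}\{f_1(t)+f_{-1}(t)\}$ is proportional to the density of an equal mixture of $N(\pm\nu,1)$. This mixture has moments $m_2=1+\nu^2$ and $m_4=3+6\nu^2+\nu^4$. For $\psi=e^{-at}(t^3-tm_4/m_2)$, the value $E\psi'$ is a positive multiple of $3m_2^2-m_4=2\nu^4$.

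*The error rate.* The Appendix proves that

$$n\,\mathcal E_n=A\{E\psi_0^2+(p-1)E\psi_1^2\}+o(1).\tag{20}$$

This holds at all priors, for $\hat R^\circ_{\rm PC}$ without symmetry and for $\hat R_{\rm PC}$ under symmetry. It is uniform over a neighbourhood of $\theta$ and over mechanisms that satisfy (9) with a given $L$. By (19), the right side tends to $A\{1/I_0+(p-1)/I_1\}$.

*Evaluation of the limits.* Write a polynomial as $\psi=\psi^\perp+\alpha_0+\alpha_1(t-ET)$, with $\psi^\perp$ orthogonal to $1$ and $T$. Then

$$Q(\psi)=Q(\psi^\perp)-\alpha_0^2+2\alpha_1-\alpha_1^2\sigma^2.\tag{21}$$

Maximizing and using Lemma 1 gives $I_1=J-\sigma^{-2}$. In particular $J>\sigma^{-2}$, and this conclusion has not used (9).

For $\hat R^\circ_{\rm PC}$, list 0 involves only $T$. So $v^\circ=1/I_0$ depends only on $(\Delta,\pi_1)$, which proves (ii).

In case (i), $a=0$ and $(T,S)$ has the same law as $(-T,-S)$. Split a polynomial into its odd and even parts under this joint change of sign. The parts are orthogonal, and the derivative of the even part has mean zero. Hence

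$$Q(\psi)=Q(\psi_{\rm odd})-E\psi_{\rm even}^2.$$

Thus $J$ is the supremum of $Q$ over odd polynomials, and (21) gives $I_0=J-\sigma^{-2}$. Comparison with (6) yields (17).

Finally, for fixed $\alpha$, the value $Q(\alpha^Tg)$ is continuous in $\theta$. Indeed, the expectations involved are integrals over $d$ in which the mechanism is fixed. Along any sequence $\theta_n\to\theta$, (18) therefore gives $\liminf I_{i,K}(\theta_n)\ge I_i(\theta)$. With (19) and (20), this bounds the local risk. ∎

The next result shows that in case (i) knowledge of the mechanism would bring no further benefit.

**Theorem 3.** *For any priors and any mechanism with $J<\infty$, every sequence of rules based on the partially classified sample has local risk at least $Ap/(J-\sigma^{-2})$. The rules may be nonlinear and may use the mechanism.*

**Proof of Theorem 3.** Work in the canonical coordinates of $\theta$. For small $u,v\in\mathbb R^p$, give $(Y,Z)$ the density proportional to

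$$\exp\{(t+u^T\bar w-ET)\,v^T\bar w\}\ f_z(t+u^T\bar w)\ \phi_{p-1}(w).$$

Its logarithm is quadratic in $y$, with a negative definite quadratic part that is the same for both classes. So it belongs to the model of Section 2, and its parameter is a smooth function of $(u,v)$. Its log posterior odds are $\Delta(t+u^T\bar w)$. The density of $(Y,S)$ is therefore the same expression with $p_s$ in place of $f_z$.

This family is differentiable in quadratic mean at the origin. In $v$ alone, it is an exponential family. In $u$ alone, differentiability follows from $\sqrt{p_s}\in H^1(\mathbb R)$ and dominated convergence in $w$. The two combine because the substitution $t\mapsto t+u^T\bar w$ acts unitarily and strongly continuously on $L^2$.

The scores are $(p_S'/p_S)(T)\bar W$ and $(T-ET)\bar W$. The information matrix is

$$\begin{pmatrix}J&-1\\-1&\sigma^2\end{pmatrix}\otimes I_p,$$

and the block of its inverse corresponding to $u$ is $(J-\sigma^{-2})^{-1}I_p$.

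We next turn an arbitrary rule into an estimator of $u$. Fix $\varepsilon>0$ and $L_1>0$. Choose $\eta>0$ so that, for all small $(u,v)$, the two joint class densities differ by at least

$$2(1-\varepsilon)A\,|t+u^T\bar w|\,\phi_{p-1}(w)\qquad\text{on }\{|t|\le\eta,\ |w|\le L_1\}.$$

Let $\zeta(w)+\eta$ be the Lebesgue measure of those $t\in[-\eta,\eta]$ for which the rule allocates $(t,w)$ to $C_1$. For the Bayes' rule, $\zeta(w)=u^T\bar w$.

At a given $w$, the rule thus disagrees with the Bayes' rule on a set of measure at least $|\zeta(w)-u^T\bar w|$ lying on one side of the boundary. The integral of $|t+u^T\bar w|$ over such a set is at least half the square of its measure. So the excess error rate is at least

$$(1-\varepsilon)A\,E\big[\{\zeta(W)-u^T\bar W\}^2;\,|W|\le L_1\big]\ \ge\ (1-\varepsilon)A\,(\hat u-u)^TB(\hat u-u).$$

Here $B=E(\bar W\bar W^T;|W|\le L_1)$, and $\hat u^T\bar w$ is the corresponding least squares projection of $\zeta$.

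We now apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It concerns families that are differentiable in quadratic mean with nonsingular information. For any estimator and any bowl-shaped loss, it bounds the local minimax risk below by the expected loss under the centred normal law with the inverse information as covariance matrix. Here it gives the bound $(1-\varepsilon)A\,{\rm tr}(B)/(J-\sigma^{-2})$. Letting $\varepsilon\to0$ and $L_1\to\infty$ completes the proof. ∎

Together, these results determine when the paradox is guaranteed.

**Theorem 4.** *Let $0<\rho\le1/2$ and $\gamma_0>0$.*

*(i) Suppose that $\pi_1=\pi_2$ and $\rho>\rho(\Delta)$. The latter holds for every $\Delta$ if $\rho\ge1/10$. There is an $n_0=n_0(\theta,\rho,\gamma_0)$ such that*

$$\mathcal E_n(\hat R_{\rm PC})<\mathcal E_n(\hat R_{\rm CC})$$

*for all $n\ge n_0$ and all symmetric $\rho$-anchored mechanisms with $\gamma\ge\gamma_0$. Each such mechanism satisfies (2). In particular, for $\rho=1/2$,*

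$${\rm ARE}(\hat R_{\rm PC})\ge1+\tfrac52\gamma(1+4/\Delta^2).$$

*(ii) Suppose that $\pi_1=\pi_2$ and $\rho<\rho(\Delta)$. There is a smooth symmetric $\rho$-anchored mechanism under which every sequence of rules based on the partially classified sample has strictly larger local risk than $\hat R_{\rm CC}$.*

*(iii) For arbitrary priors and $\rho>\rho(\Delta)$, there is a $p^*=p^*(\Delta,\pi_1,\rho,\gamma_0)$ such that ${\rm ARE}(\hat R^\circ_{\rm PC})>1$ for every fixed $p\ge p^*$ and every $\rho$-anchored mechanism with $\gamma\ge\gamma_0$.*

**Proof of Theorem 4.** The bounds on the ARE in (i) follow from (17) and Theorem 1.

For the uniform choice of $n_0$, fix $0<\kappa'<\kappa$ and put $\varepsilon=\kappa'\gamma_0/4$. The function (13) is odd and does not depend on the mechanism. By Lemma 1 and (14), a single odd polynomial $P$ satisfies

$$Q(P)\ge1+\kappa'\gamma_0-\varepsilon$$

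for all the mechanisms concerned. Its residual $P^\perp$ lies in the span of both lists, with coefficients that do not depend on the mechanism. By (18) and (21),

$$I_{i,K}\ge1-\sigma^{-2}+\kappa'\gamma_0/2\qquad(i=0,1)$$

for all large $K$, uniformly over these mechanisms. The claim follows from (6), (19) and the uniformity in (20).

For (ii), Theorem 1 supplies a mechanism of the stated kind with $J<1$, and Theorem 3 applies to it.

For (iii), use $J\ge1+\kappa\gamma_0$ in Theorem 2(ii) and compare with (6). The saving in the term proportional to $p-1$ exceeds $v^\circ$ once $p$ is large enough. ∎

The last bound in (i) has a direct interpretation. A sample of size $n$, with about $\gamma n$ labels withheld between the class means, is asymptotically at least as good as a completely classified sample of size $n+2.5\gamma n$.

## 6 Discussion

In the decomposition (1), the loss and the gain appear as unrelated terms. Theorem 1 shows that anchoring links them. To remove labels near the boundary while sparing the clear cases, the probability of missingness must change with the score. That change reveals where the boundary lies. Once the clearest tenth is spared, it cannot be made gradually enough for the loss to exceed the gain.

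There is no conflict with the principle that discarding data cannot add information. As Wang et al. (2026) emphasize, the indicators are generated using the true discriminant, and the ordinary completely classified sample does not contain them. For the same reason, assumption (7) is essential. Our results do not cover an expert who hesitates around a systematically wrong boundary.

The conclusions are first-order asymptotics in fixed dimension. The slow growth of $K$ was chosen for the proof, $n_0$ is not explicit, and we have not studied the rule by simulation. For unequal priors or asymmetric mechanisms we claim no gain in error rate when $p$ is small. Whether a comparable guarantee holds for unequal covariance matrices, or for more than two classes, remains open.

## Appendix

We prove the expansion (20). Write $X_n\prec\delta_n$, or $X_n=O_\prec(\delta_n)$, if for all $\varepsilon,N>0$ and all large $n$,

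$${\rm pr}(|X_n|>n^\varepsilon\delta_n)\le n^{-N}.$$

All bounds below are uniform over a small neighbourhood of $\theta$ and over mechanisms that satisfy (9) with a given $L$.

### Two elementary bounds

Call $g(t,s;a)=t^ks^le^{-mat}$ *elementary* if $k=O(K)$, $l\le4$ and $m\in\{0,1,2\}$.

First, multiply such a function by a monomial in $Y$ of bounded degree. Every fixed moment of the product is at most $\exp\{O(K\log K)\}=n^{o(1)}$. By the Rosenthal and Markov inequalities, its sample average differs from its expectation by $O_\prec(n^{-1/2})$.

Second, $\max_j|y_j|\le(\log n)^{2/3}$ outside an event whose probability is $O(n^{-N})$ for every $N$. For $|t|=O\{(\log n)^{2/3}\}$ and bounded $a$, an elementary function and its first two derivatives in $(t,a)$ are bounded by $n^{o(1)}$.

### The pilot estimate

We use the classical moment equations for a homoscedastic normal mixture; see Lindsay (1989). Put $\delta=\mu_1-\mu_2$ and $\omega=\pi_1\pi_2$. The third and fourth cumulant tensors of $Y$ are

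$$\omega(\pi_2-\pi_1)\,\delta^{\otimes3},\qquad \omega(1-6\omega)\,\delta^{\otimes4},\tag{22}$$

and they cannot both vanish.

Fix a vector $\ell$ with $D=\ell^T\delta>0$ at the true parameter. Let $k_3,k_4$ be the cumulants of $\ell^TY$. Any parameter value whose moments are close enough to the true ones has $(k_3,k_4)\ne0$, and hence $D\ne0$. Order its components so that $D>0$.

By (22), the number $x=\omega D^2$ solves

$$2x^3+k_4x-k_3^2=0.$$

It is the only positive root, because $2x^2+k_4-k_3^2/x$ is increasing on $(0,\infty)$. It is simple, because $6x^2+k_4=\omega D^4>0$. Thus $x$ is locally a smooth function of the moments, and so are

$$D=\{(6x^2+k_4)/x\}^{1/2},\qquad \pi_2-\pi_1=k_3/(xD).$$

Contracting a nonzero tensor in (22) with $\ell$ in all but one argument recovers $\delta$. The first two moments then give $\mu_1,\mu_2$ and $\Sigma$. So, up to the order of the components, the parameter is a Lipschitz function of its moments near their true values.

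The fitted moments are within $O_\prec(n^{-1/2})$ of the true ones. Hence $\tilde\theta-\theta\prec n^{-1/2}$ for one ordering of the components.

It remains to check that Step 1 selects this ordering. Choose $L'\ge L$ so that the larger posterior probability is at least $0.9$ whenever $|t|\ge L'$. On that set, (9) gives $E\{S\,{\rm sign}(T)\mid T\}\ge0.45-0.1$. Therefore

$$E(ST^{2K+1})\ge0.35\,E(|T|^{2K+1};|T|\ge L')-(L')^{2K+1}\to\infty.$$

By the two elementary bounds, $P_n(s_jt_j^{2K+1})$ differs from this expectation by $O_\prec(n^{-1/2})$ under the correct ordering. Reversing the ordering changes its sign. So Step 1 chooses correctly outside an event of probability $O(n^{-N})$.

In canonical coordinates we may therefore write

$$\tilde t(y)=t+e(y),\qquad e(y)=e_0+e_1t+e_2^Tw.$$

Here $e_0$, $e_1$, $e_2$, $\tilde a-a$, $\tilde\mu-(a,0)$ and $\tilde\Sigma-I$ are all $O_\prec(n^{-1/2})$.

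### The estimated score functions

Let $g$ be elementary, and let $X$ be either $1$ or a coordinate of $W$. Taylor's theorem and the two elementary bounds give

$$P_n\{g(t_j,s_j;\tilde a)X_j\}=P_n(gX)+E\{g'X\,e(Y)\}+(\tilde a-a)E(X\,\partial_ag)+O_\prec(n^{-1}).\tag{23}$$

On the right, $g$ is evaluated at $(T,S;a)$, and the coefficients of $e$ are held fixed in the expectation.

In particular, every sample moment in Steps 2 and 3 is within $O_\prec(n^{-1/2})$ of its population value, which is $n^{o(1)}$. The matrices have dimension $O(K)$, and both versions of $G$ satisfy $\|G^{-1}\|\le K$. The remaining population denominators are $\sigma^2$, $E(T^2e^{-aT})$ and $I_{i,K}$, all of which are bounded away from zero.

Expand $\hat\psi_i$ and $\psi_i$ in the unadjusted functions of list $i$. It follows that the coefficients of $\psi_i$ are bounded by $n^{o(1)}$, and that those of $\hat\psi_i$ differ from them by $O_\prec(n^{-1/2})$.

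### The correction to the threshold

Under a symmetric mechanism, (4) shows that $e^{-at}p_s(t)$ is invariant under $(t,s)\mapsto(-t,-s)$. Its sum over $s$ is even under every mechanism. So, for either rule in its stated setting, each unadjusted function $g$ in list 0 has mean zero.

By (23), $P_ng(t_j,s_j;\tilde a)\prec n^{-1/2}$. Replacing the coefficients of $\hat\psi_0$ by those of $\psi_0$ therefore changes $P_n\hat\psi_0$ by only $O_\prec(n^{-1})$.

Write $\psi_0=e^{-at}P$, where $P$ is an odd polynomial. By construction, $E\psi_0'=1$ and $E(T\psi_0)=0$. Since $tP'$ is also odd,

$$E(\partial_a\psi_0)=-E(T\psi_0)=0,\qquad E(T\psi_0')=E(e^{-aT}TP')-aE(T\psi_0)=0.$$

Moreover $E(W\psi_0')=0$, because $W$ is independent of $(T,S)$. Thus (23) gives

$$P_n\hat\psi_0(t_j,s_j)=P_n\psi_0(T,S)+e_0+O_\prec(n^{-1}).\tag{24}$$

### The correction to the orientation

Write $P_n\{\hat\psi_1(t_j,s_j)y_j\}=(v_t,v_w)$ in canonical coordinates. Every monomial $g$ satisfies $E\{g(T,S)W\}=0$. So the coefficients of $\hat\psi_1$ may again be replaced in $v_w$ at a cost of $O_\prec(n^{-1})$. Since $E\psi_1'=1$, (23) gives

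$$v_w=P_n\{\psi_1(T,S)W\}+e_2+O_\prec(n^{-1}).\tag{25}$$

Step 2 ensures that $P_n\hat\psi_1=P_n(\hat\psi_1t_j)=0$ exactly. Hence $(1+e_1)v_t+e_2^Tv_w=0$, and so $v_t\prec n^{-1}$.

The bilinear form in (16) is invariant under affine changes of coordinates. The second correction in (16) therefore equals $v_w^Tw$, up to an affine function with coefficients $O_\prec(n^{-1})$.

### The expected error rate

On substituting (24) and (25) in (16), the pilot errors $e_0$ and $e_2$ cancel. Up to an affine function with coefficients $O_\prec(n^{-1})$,

$$\hat t(y)=(1+e_1)\,t-u_n^T\bar w,\qquad u_n=P_n\begin{pmatrix}\psi_0(T,S)\\ \psi_1(T,S)W\end{pmatrix}\prec n^{-1/2}.$$

The fitted boundary is thus $t=\{u_n+O_\prec(n^{-1})\}^T\bar w$. By (5), the excess error rate is

$$A|u_n|^2+O_\prec(n^{-3/2}).$$

The vector $u_n$ is an average of independent centred terms, and

$$nE|u_n|^2=E\psi_0^2+(p-1)E\psi_1^2.$$

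The exceptional events have probability $O(n^{-N})$ for every $N$. The error rate is at most one and $E|u_n|^4\le n^{o(1)}$, so these events contribute $o(1/n)$ to the expectations. This proves (20). ∎
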